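\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand\qedsymbol{$\blacksquare$}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Topt}{\mathcal{T}_{OPT}}

\begin{document}

\title{A Short Proof of the Greedy Guarantee for Heterogeneous Sensors with Monotone Submodular Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heterogeneous sensor network is often operated by activating a prescribed number of sensors from each of several disjoint sets. Majumder, Pillai, and Mulleti showed that joint greedy selection attains at least half of the optimal performance whenever the metric is normalized, monotone, and submodular. This bound, a case of a classical theorem of Fisher, Nemhauser, and Wolsey, is usually proved by summing marginal gains or by converting an optimal solution into the greedy one. We prove it in one paragraph by following a single growing set. At each iteration this set receives the greedy sensor and one optimal sensor. Neither contributes more than the greedy gain, so its value is never more than twice the greedy value, and it ends up containing the optimum. No auxiliary lemma is needed. We also deduce the same authors' bound for two sets of sensors when the quota filled first is less than twice the other, and show that this second bound can fail if the quotas are unrestricted.
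\end{abstract}

\section{Introduction}

Networks for tasks such as environmental monitoring often combine a few accurate sensors with many inexpensive ones. Limits on power and communication then fix how many sensors of each kind can be active. Since an exhaustive search over the admissible selections is impractical, the sensors are commonly chosen one at a time, and one would like to know how much is lost by doing so.

For a single set of sensors and a normalized, monotone, submodular metric, Nemhauser et al.~\cite{nwf} showed that greedy selection attains a fraction $1-1/e$ of the optimum. Majumder et al.~\cite{mpm} studied several sets with separate quotas. Their main result is that the joint greedy selection (JGS) algorithm attains a fraction $1/2$. The quotas define a partition matroid, so this is also a case of the matroid bound of Fisher et al.~\cite{fnw}. The assumption on the metric matters: Feldman and Ward~\cite{fw26} showed that no constant fraction is guaranteed if one assumes only a submodularity ratio $\gamma<1$.

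Three kinds of short proofs of the factor $1/2$ are known to us. The proof in \cite{mpm}, which follows Filmus and Ward~\cite{fw12}, sums the marginal gains of the optimal sensors at the final solution and compares each with a gain at an earlier iteration. Lehmann et al.~\cite{lln}, working with auctions, fix the first greedy choice and apply induction to a residual problem with a modified objective. The third kind follows a hybrid solution in which optimal elements are replaced by greedy ones. It is used by Sakaue~\cite{sakaue}, Buchbinder et al.~\cite[Lemma~3.2]{bffg}, and Kleinberg et al.~\cite{krt}. The hybrid proof in \cite{bffg} is the simplest earlier proof we know and the closest to ours.

All these proofs estimate how much of the optimum the greedy choices give up. We instead build a superset of the optimum from nothing and estimate how fast its value grows. The contributions are the following.
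\begin{itemize}
\item We prove \cite[Theorem~1]{mpm} at full strength: for every normalized, monotone, submodular metric, any number of disjoint sets, any quotas, and any way of breaking ties. The proof has one invariant, which is checked directly from the definitions.
\item For the same metrics, we deduce the two-set bound \cite[Theorem~2]{mpm} under an added condition, which holds whenever the quota filled first is less than twice the other. An example shows that the condition cannot simply be dropped.
\end{itemize}

Comparing a greedy choice with an optimal element that was also available is an idea that goes back to \cite{fnw} and is shared by all the proofs above. The resulting bound on the union of the greedy and optimal sets is also known; see Gupta et al.~\cite[Lemma~3.2]{grst}. For the main theorem, our contribution is only the argument through a growing set. We have not seen it in the literature, although an argument this short may be folklore.

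Section~\ref{sec:problem} states the problem, and Section~\ref{sec:single} recalls greedy selection from a single set. Section~\ref{sec:jgs} presents the algorithm and its guarantees and compares the proofs. Section~\ref{sec:conclusion} concludes. The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:two}.

Sets are written in calligraphic letters, and $\cN=\{1,\ldots,N\}$ is the set of all sensors. For a real function $\cC$ on the subsets of $\cN$, the \emph{gain} of a sensor $j$ at a set $\cT$ is $\rho_j(\cT)=\cC(\cT\cup\{j\})-\cC(\cT)$. It is zero when $j\in\cT$.

\section{Problem Definition}\label{sec:problem}

Let $\cN$ be partitioned into sets $\cS_1,\ldots,\cS_L$, one for each kind of sensor. Each set has an integer quota $M_i$ with $1\le M_i\le|\cS_i|$, and $M=\sum_i M_i$. Given a performance metric $\cC$, the selection problem is
\begin{equation}
\max_{\cT\subseteq\cN}\ \cC(\cT)
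\quad\text{subject to}\quad |\cT\cap\cS_i|=M_i\ \text{ for all } i.
\tag{P1}\label{eq:problem}
\end{equation}
We fix an optimal solution $\Topt$. The measurement model and the noise levels enter only through $\cC$.

\section{Greedy Selection from a Single Set}\label{sec:single}

The metric is \emph{normalized} if $\cC(\varnothing)=0$, and \emph{monotone} if all gains are nonnegative. It is \emph{submodular} if
\begin{equation}
\rho_j(\cU)\le\rho_j(\cT)\qquad\text{whenever }\cT\subseteq\cU
\label{eq:submodular}
\end{equation}
and $j\notin\cU$. For a monotone metric, \eqref{eq:submodular} holds for $j\in\cU$ as well, since its left side is then zero. We therefore use it for all $j\in\cN$.

When $L=1$, the greedy algorithm starts from the empty set and adds a sensor of largest gain $M$ times. For a metric with these three properties, its value after $m$ iterations is at least $[1-(1-1/M)^m]\,\cC(\Topt)$~\cite{nwf}. This estimate plays no part in our proof of the main theorem. We need it only for the two-set bound, and reprove it there.

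\section{Joint Greedy Selection from Several Sets}\label{sec:jgs}

\subsection{The Algorithm}

The JGS algorithm of \cite{mpm} is restated as Algorithm~\ref{alg:jgs}. It selects exactly $M_i$ times from $\cS_i$.

\begin{algorithm}[t]
\caption{Joint Greedy Selection \cite{mpm}}
\label{alg:jgs}
\begin{algorithmic}[1]
\STATE $\cT\gets\varnothing$
\FOR{$m=1$ to $M$}
\STATE Among the unselected sensors of all sets $\cS_i$ with $|\cT\cap\cS_i|<M_i$, choose any $t$ maximizing $\rho_t(\cT)$
\STATE $\cT\gets\cT\cup\{t\}$
\ENDFOR
\RETURN $\cT^\ast=\cT$
\end{algorithmic}
\end{algorithm}

When it adds a sensor $t\in\cS_i$ to the current set $\cT$, we have
\begin{equation}
\rho_j(\cT)\le\rho_t(\cT)\qquad\text{for all } j\in\cS_i,
\label{eq:greedy}
\end{equation}
because $j$ either is a candidate or is already selected and has gain zero.

\subsection{Performance Guarantees}

The main theorem is the following.

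\begin{theorem}[{\cite[Theorem~1]{mpm}; see also \cite{fnw}}]\label{thm:main}
If $\cC$ is normalized, monotone, and submodular, then every output $\cT^\ast$ of JGS for \eqref{eq:problem} satisfies
\[
\cC(\cT^\ast)\ge\tfrac12\,\cC(\Topt).
\]
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. It maintains a set $\cU\supseteq\cT$ that receives two sensors for each one that $\cT$ receives, and checks that $\cC(\cU)\le2\,\cC(\cT)$ is preserved.

For $L=2$, a further bound is stated in \cite[Theorem~2]{mpm}. Label the sets so that the quota of $\cS_1$ is filled first, and let this happen at iteration $m_s$. With
\[
k=M-m_s,\qquad q=1-\frac{M_1+1}{M_2},
\]
the factor stated there is
\begin{equation}
B=1-\frac{M_1}{M_2}\sum_{j=0}^{k-1}q^j-q^k\Bigl(1-\frac1M\Bigr)^{m_s}.
\label{eq:B}
\end{equation}

\begin{theorem}\label{thm:two}
Let $L=2$, and let $\cC$ be normalized, monotone, and submodular. If $q^k\le1$, and in particular if $M_1<2M_2$, then $\cC(\cT^\ast)\ge B\,\cC(\Topt)$.
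\end{theorem}

The proof, in Appendix~\ref{app:two}, shows that $B$ is then at most the larger of $1/2$ and the single-set factor after $m_s$ iterations. The iterations after $m_s$ thus need no separate analysis.

\subsection{Analysis of the Guarantees}

A standard example shows that the constant in Theorem~\ref{thm:main} is best possible. Let $\cS_1=\{1,2\}$, $\cS_2=\{3\}$, and $M_1=M_2=1$. Sensors $1$ and $3$ observe one location, sensor $2$ observes another, and $\cC$ counts the observed locations. JGS may select $\{1,3\}$, of value $1$, whereas $\{2,3\}$ has value $2$.

The condition in Theorem~\ref{thm:two} covers the regime $M_1\ll M_2$ that motivates the bound in \cite{mpm}. It is not stated there, but the bound can fail without it. Let $\cS_1$ consist of five sensors of weight $2$ and $\cS_2$ of two sensors of weight $1$. Let $\cC$ be the total weight, with $M_1=5$ and $M_2=2$. Then $m_s=5$, $k=2$, and $q=-2$, so $B=7/2-4(6/7)^5>1$. No feasible set attains this factor.

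\subsection{Comparison with Earlier Proofs}

Let $\cT^m=\{t_1,\ldots,t_m\}$ consist of the first $m$ greedy choices, and list $\Topt$ as $o_1,\ldots,o_M$ with $o_m$ in the same set as $t_m$. In its most compact form, the summation proof \cite{mpm,fw12} reads
\begin{align*}
\cC(\Topt)-\cC(\cT^\ast)
&\le\sum_m\rho_{o_m}(\cT^\ast)\le\sum_m\rho_{o_m}(\cT^{m-1})\\
&\le\sum_m\rho_{t_m}(\cT^{m-1})=\cC(\cT^\ast).
\end{align*}
Its first step is a lemma, that the gain of a set is at most the sum of the gains of its members, which needs its own induction or telescoping sum. The gains must then be moved from the final set back to earlier ones, and a second sum must be telescoped. Our proof passes through the iterations once and uses neither the lemma nor gains at the final set. Unlike the induction in \cite{lln}, it also keeps the problem and the metric fixed.

The hybrid proof \cite{bffg} shows that $\cC(\cT^m)+\cC(\cH^m)$ is nondecreasing, where $\cH^m=\cT^m\cup\{o_{m+1},\ldots,o_M\}$. Each step has two parts with different justifications. The loss from deleting $o_m$ is bounded above by submodularity and the greedy rule, and the effect of inserting $t_m$ is bounded below by monotonicity. The factor $2$ appears at the end, when the two terms of the potential coincide. In our proof nothing is deleted, one estimate covers both insertions, and the invariant already has the form of the conclusion. The factor $2$ is the number of sensors inserted. The hybrid proof is itself short, so the saving here lies in structure more than in length.

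\section{Conclusion}\label{sec:conclusion}

For normalized, monotone, submodular metrics, the factor $1/2$ for JGS has a direct explanation: an optimal selection can be covered by inserting two sensors per iteration, each worth at most the greedy gain. The argument compares sensors only within one set, so it applies unchanged when the sets are visited in any order, as in the locally greedy algorithm of \cite{fnw}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Alongside the greedy set $\cT$, grow a set $\cU\supseteq\cT$, initially empty. When JGS makes its $r$-th selection $t$ from $\cS_i$, insert into $\cU$ both $t$ and the $r$-th sensor $o$ of $\Topt\cap\cS_i$, taken in any fixed order. (Inserting a sensor already present changes nothing.) In this iteration $\cC(\cT)$ grows by $\rho_t(\cT)$, while by \eqref{eq:submodular} and \eqref{eq:greedy}, $\cC(\cU)$ grows by
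\[
\rho_t(\cU)+\rho_o(\cU\cup\{t\})\le\rho_t(\cT)+\rho_o(\cT)\le2\rho_t(\cT).
\]
Both values start at zero, so $\cC(\cU)\le2\,\cC(\cT)$ after every iteration. At the end $\cU$ contains $\Topt$, and hence $\cC(\Topt)\le\cC(\cU)\le2\,\cC(\cT^\ast)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Put $p=1/(M_1+1)$ and $b=1-(1-1/M)^{m_s}$. We first repeat the argument of \cite{nwf}, which is also used in \cite[Lemma~1]{mpm}.

\begin{lemma}\label{lem:prefix}
If $\cC$ is normalized, monotone, and submodular, then $\cC(\cT^\ast)\ge b\,\cC(\Topt)$.
\end{lemma}

\begin{proof}
At an iteration $m\le m_s$, every unselected sensor is a candidate. By \eqref{eq:submodular}, no sensor has gain larger than $\cC(\cT^m)-\cC(\cT^{m-1})$ at any superset of $\cT^{m-1}$. Inserting the $M$ sensors of $\Topt$ into $\cT^{m-1}$ one at a time and using monotonicity gives
\[
\cC(\Topt)-\cC(\cT^{m-1})\le M\bigl[\cC(\cT^m)-\cC(\cT^{m-1})\bigr].
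\]
Thus the gap $\cC(\Topt)-\cC(\cT^m)$ is at most $1-1/M$ times the preceding gap. The initial gap is $\cC(\Topt)$, so $\cC(\cT^\ast)\ge\cC(\cT^{m_s})\ge b\,\cC(\Topt)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $M_1<2M_2$, then $-1\le q<1$, so $q^k\le1$. Now assume only $q^k\le1$. Since $p\le1/2$, by Theorem~\ref{thm:main} and Lemma~\ref{lem:prefix} it suffices to prove $B\le\max\{p,b\}$. Summing the geometric series in \eqref{eq:B} gives
\begin{align*}
B&=1-(1-p)(1-q^k)-q^k(1-b)\\
&=p+q^k(b-p).
\end{align*}
If $q\ge0$, then $0\le q^k\le1$ and $B$ lies between $p$ and $b$.

If $q<0$, then $M_2\le M_1$. Hence $M\le2M_1$, and since $m_s\ge M_1$,
\[
b\ge1-\Bigl(1-\frac1{2M_1}\Bigr)^{M_1}.
\]
For $M_1=1$ the right side equals $p$. For $M_1\ge2$ it is at least $1-e^{-1/2}>1/3\ge p$. So $b\ge p$, and $q^k\le1$ gives $B\le b$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{nwf}
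G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, pp.~265--294, 1978.

\bibitem{mpm}
K.~Majumder, S.~R.~B. Pillai, and S.~Mulleti, ``Greedy selection for heterogeneous sensors,'' arXiv:2307.00840, 2023.

\bibitem{fnw}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Math. Program. Study}, vol.~8, pp.~73--87, 1978.

\bibitem{fw26}
M.~Feldman and J.~Ward, ``On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm,'' arXiv:2609.05008, 2026.

\bibitem{fw12}
Y.~Filmus and J.~Ward, ``A tight combinatorial algorithm for submodular maximization subject to a matroid constraint,'' in \emph{Proc. IEEE FOCS}, 2012, pp.~659--668.

\bibitem{lln}
B.~Lehmann, D.~Lehmann, and N.~Nisan, ``Combinatorial auctions with decreasing marginal utilities,'' \emph{Games Econ. Behav.}, vol.~55, pp.~270--296, 2006.

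\bibitem{sakaue}
S.~Sakaue, ``On maximizing a monotone $k$-submodular function subject to a matroid constraint,'' arXiv:1607.07957, 2016.

\bibitem{bffg}
N.~Buchbinder, M.~Feldman, Y.~Filmus, and M.~Garg, ``Online submodular maximization: Beating 1/2 made simple,'' arXiv:1807.05529, 2018.

\bibitem{krt}
J.~Kleinberg, E.~Ryu, and \'E.~Tardos, ``Ordered submodularity and its applications to diversifying recommendations,'' arXiv:2203.00233, 2022.

\bibitem{grst}
A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar, ``Constrained non-monotone submodular maximization: Offline and secretary algorithms,'' arXiv:1003.1517, 2010.

\end{thebibliography}

\end{document}
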